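# Learning Coefficients of Probabilistic Context-Free Grammars with a Nondegenerate True Grammar

Claude

*Autonomous unpublished manuscript*

**Abstract.** The learning coefficient $\lambda$ governs the Bayesian free energy of a singular model. A calculation at non-singular points of the set of realizable parameters bounds $\lambda$ from above, but exactness requires control of every other point of that set. This paper obtains such control for probabilistic context-free grammars in Chomsky normal form, learned from sentences whose parse trees are hidden.

Let the model have $H$ nonterminals and $M$ terminals. Suppose that the true grammar has $r\le\min\{H,M\}$ nonterminals, has positive probabilities, is subcritical, and satisfies an explicit generic rank condition. Suppose that the prior is bounded, has compact support among the subcritical grammars, and is bounded below near a refinement of the true grammar. Then

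$$2\lambda=r^3-r^2+rM+r-1+(H-r)\min\Big\{M+r^2-r,\ \frac{M+3r^2-2r+1}{2},\ rH+r^2-r+1\Big\}.$$

The value is the same if the bracketing is observed, or if sufficiently long sentences are merged into one outcome. In the latter setting, for $H>r$, the codimension bound from non-singular points is exact if and only if $M\le r^2+1$ or $M\ge 2rH-r^2+1$. For $M>H>r$, the three terms of the minimum correspond to three phases of the posterior.

## 1 Introduction

Kurumadani [9] computes real log canonical thresholds at non-singular realizable parameters, obtains upper bounds on learning coefficients from them, and leaves the singular points open. This paper gives a lower bound that holds at all realizable parameters at once, for a model in which no description of those parameters is available. The bound turns out to be exact.

### 1.1 Setting and Notation

A *grammar* with $H$ nonterminals and $M$ terminals is a triple $\theta=(\pi,a,b)$. The root is the nonterminal $i$ with probability $\pi_i$. A nonterminal $i$ is rewritten as the pair $jk$ with probability $a_{i,jk}$, and as the terminal $x$ with probability $b_{i,x}$.

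We regard $\pi$ as a row vector, $b$ as an $H\times M$ matrix, and $a$ as the bilinear map $a(v,\hat v)_i=\sum_{j,k}a_{i,jk}v_j\hat v_k$. The constraints
$$\pi\mathbf 1=1,\qquad a(\mathbf 1,\mathbf 1)+b\mathbf 1=\mathbf 1\tag{1.1}$$
leave $H^3+HM-1$ free parameters.

A grammar is *subcritical* if its mean matrix $\mathcal M:v\mapsto a(v,\mathbf 1)+a(\mathbf 1,v)$ has spectral radius less than one. Derivations are then almost surely finite, and their size has a finite exponential moment. Let $\Theta$ be the set of subcritical grammars.

A *bracketed sentence* $\tau$ is an ordered binary tree with terminals at its $|\tau|$ leaves. Its probability is
$$p(\tau|\theta)=\pi v(\tau),\qquad v(x)=b_{\cdot,x},\qquad v((\tau_1\tau_2))=a\big(v(\tau_1),v(\tau_2)\big).\tag{1.2}$$
The probability $p(w|\theta)$ of a *sentence* $w$ is the sum of (1.2) over all bracketings of $w$.

The data are independent sentences from a true distribution $q$. We also allow two variants: the bracketing may be observed, and all outcomes longer than a cutoff $N$ may be merged into one. The case without a cutoff is $N=\infty$.

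Let $K(\theta)$ be the Kullback–Leibler divergence of one observation, $\Theta_*=K^{-1}(0)$ the set of realizable parameters, and $\varphi$ the prior density. The *learning coefficient* is
$$\lambda=\lim_{t\to0}\frac{\log V(t)}{\log t},\qquad V(t)=\int_{K\le t}\varphi(\theta)\,d\theta .$$
Under the usual analyticity assumptions, $V(t)\asymp t^\lambda(\log 1/t)^{\mathfrak m-1}$, where $\lambda$ is the real log canonical threshold and $\mathfrak m$ its multiplicity [14, Theorem 7.1]. For finite $N$, the function $K$ is analytic near $\Theta_*$. The definition by volume also covers $N=\infty$.

### 1.2 Upper Bounds from Non-singular Points

Suppose that $\Theta_*$ is a manifold of codimension $d_1$ near an interior point where the prior is positive. Then
$$\lambda\le d_1/2\tag{1.3}$$
[14, Theorem 7.3]. Under a linear independence assumption of order $m$, [9, Main Theorem 2] gives the local value $(d_1-\rho+\rho m)/(2m)$, where $\rho$ is the rank of the Fisher information matrix. The case $m=1$ is the case $\rho=d_1$. Upper bounds at some singular points were later given in [10].

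The bound (1.3) is exact for reduced-rank regression and deep linear networks [1, 2, 11, 13]. In these models $\Theta_*$ has an explicit description.

For grammars, different derivation trees can produce the same distribution of sentences. Deciding whether two grammars define the same distribution is interreducible with the long-standing multiplicity equivalence problem for context-free grammars [5]. Identifiability was studied through short sentences in [7], the Bayesian generalization error in [15], and the variational free energy in [6]. We know of no earlier exact learning coefficient for general numbers of true and fitted nonterminals.

### 1.3 An Example in Which the Codimension Bound Is Not Exact

Take one true nonterminal, $H=2$ and $M=3$. In the coordinates of Section 3 there are three regular directions. The rest of $K$ is governed by the coefficients of the following series $\Gamma$ in non-commuting letters $\xi,z_1,z_2$:
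$$\Gamma=D\xi Y+CY\xi+\kappa Y^2,\qquad Y=L_1z_1+L_2z_2+B\xi^2+A'\xi Y+AY\xi+\nu Y^2 .$$

The series vanishes when $L_1=L_2=B=0$, and also when $C=D=\kappa=0$. Each family gives $\lambda\le(3+3)/2=3$. However, $K=O(t)$ already holds when $L_1,L_2,B,C,D$ are $O(t^{1/4})$ and the regular coordinates are $O(t^{1/2})$. Hence $\lambda\le 3/2+5/4=11/4$.

Conversely, the words $\xi^3$, $z_p\xi$ and $z_pz_{p'}$ have the coefficients
$$(C+D)B,\qquad CL_p,\qquad \kappa L_pL_{p'} .$$
If $C+D$ replaces $D$ as a coordinate, the first shares no variable with the others and contributes $1/2$. The others are monomials and contribute $3/4$. Thus $\lambda=11/4$.

There is also a third family of zeros, $L_1=L_2=\kappa=C+D=0$, on which $Y$ commutes with $\xi$. It exists only because the bracketing is hidden. The lower bound did not require us to find it.

### 1.4 Technique of Setting Blocks of Parameters to Zero

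In general the coefficients do not separate as they did above. We therefore pass to the complex threshold, which bounds the real one from below [12, 13]. Unlike the real threshold [8], it is lower semicontinuous [4]. Consequently, replacing polynomials by their terms of *highest* weight gives a lower bound at every zero simultaneously.

Degeneration of this kind is a standard tool; see for example [3]. The task here is to find one that loses nothing. A non-commutative change of letters first makes the problem homogeneous. We then isolate a block of parameters, compute its contribution, set it to zero, and repeat. Each block is a linear dynamical system with linear or bilinear outputs.

## 2 Main Theorem

### 2.1 Assumptions

Let the true grammar $(\pi_*,a_*,b_*)$ have $r$ nonterminals, where $1\le r\le H$. Put
$$h=H-r,\qquad N_0=2h+3 .$$
Define the $r\times r$ matrix $Q$ by $Q(X,\hat X)=X^\top Q\hat X=\pi_*a_*(X,\hat X)$.

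**Assumption 1.**

1. The true grammar is subcritical and all its probabilities are positive.
2. The matrix $b_*$ has rank $r$. In particular, $M\ge r$.
3. The matrix $Q$ is invertible, and $\pi_*,\pi_*T,\dots,\pi_*T^{r-1}$ are linearly independent, where $T=Q^{-1}Q^\top$.

**Remark 2.1.** For $M\ge r$, conditions (2) and (3) fail only on a proper algebraic subset of the affine space (1.1). For (3), take $Q$ block diagonal with blocks $\left(\begin{smallmatrix}0&1\\t_j&0\end{smallmatrix}\right)$ for distinct $t_j>1$, adding a block $1$ if $r$ is odd. Then $T$ is diagonal with distinct entries, and $\pi_*=(1/r,\dots,1/r)$ satisfies the condition.

**Definition 2.1.** Choose a surjection $i\mapsto\bar i$ from $\{1,\dots,H\}$ to $\{1,\dots,r\}$, and numbers $\omega_i>0$ that sum to one on each fiber. The grammar
$$\pi_i=\pi_{*\bar i}\,\omega_i,\qquad a_{i,jk}=a_{*\bar i,\bar j\bar k}\,\omega_j\omega_k,\qquad b_{i,x}=b_{*\bar i,x}$$
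is called a *split* of the true grammar. It realizes $q$, and its mean matrix has the same spectral radius as the true one.

**Assumption 2.** The cutoff satisfies $N_0\le N\le\infty$. The prior density is bounded, has compact support in $\Theta$, and is bounded below by a positive constant near some split $P$.

One example is the uniform prior on the grammars whose spectral radius is at most a constant strictly between the true radius and one.

### 2.2 Statements

**Main Theorem 1.** Under Assumptions 1 and 2, whether or not the bracketing is observed,
$$2\lambda=r^3-r^2+rM+r-1+h\times\begin{cases}M+r^2-r,& M\le r^2+1,\\[2pt] \dfrac{M+3r^2-2r+1}{2},& r^2+1\le M\le 2rH-r^2+1,\\[6pt] rH+r^2-r+1,& M\ge 2rH-r^2+1.\end{cases}\tag{2.1}$$
More precisely, there are constants $c_1,c_2>0$ and $k\ge0$ such that
$$c_1t^\lambda\le V(t)\le c_2t^\lambda(\log 1/t)^k$$
for small $t$. If $M>2rH-r^2+1$, one can take $k=0$, so the multiplicity is 1.

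In each range, the factor multiplying $h$ is the smallest of the three expressions.

**Main Theorem 2.** Under Assumptions 1 and 2, let $H>r$ and $N<\infty$. The following are equivalent.

1. $M\le r^2+1$ or $M\ge 2rH-r^2+1$.
2. $2\lambda=\operatorname{codim}\Theta_*$.
3. Every neighborhood of $P$ contains a non-singular point of $\Theta_*$ at which the local codimension and the Fisher rank both equal $2\lambda$.

**Remark 2.2.** In the two outer ranges, the formula of [9] with $m=1$ therefore gives the learning coefficient itself. In the middle range, the set that gives the sharp upper bound also shrinks coordinates running *along* $\Theta_*$, such as $C$ and $D$ in Section 1.3. These cannot be treated as constants.

For observations $w_1,\dots,w_n$, write
$$F_n=-\log\int\prod_ip(w_i|\theta)\,\varphi(\theta)\,d\theta,\qquad S_n=-\frac1n\sum_i\log q(w_i).$$

**Main Theorem 3.** Under Assumptions 1 and 2, the following hold.

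1. $F_n=nS_n+\lambda\log n+O_p(\log\log n)$. The remainder is $O_p(1)$ if $M>2rH-r^2+1$.
2. Let $M>H>r$ and $M\notin\{r^2+1,\,2rH-r^2+1\}$. Put $\zeta=1,\frac12,0$ in the three ranges of (2.1), respectively. For every $\gamma>0$, the posterior probability of
$$n^{-\zeta h-\gamma}\le\det(bb^\top)\le n^{-\zeta h+\gamma}$$
tends to one in probability.

Part (2) says that the $h$ surplus singular values of $b$ have geometric mean $n^{-1/2}$, $n^{-1/4}$ or $1$, up to a factor $n^{o(1)}$.

From now on, $\lambda$ denotes the number defined by (2.1). We also write
$$c_M=2\lambda+1,\qquad \delta(\theta)=\max_{|w|\le N_0}|p(w|\theta)-q(w)| .$$

## 3 Variable Transformations

### 3.1 A Basis Adapted to the True Grammar

**Lemma 3.1.** There is a basis $e_0,\dots,e_{r-1}$ of $U=\mathbb R^r$ with $\pi_*e_0=1$ and $\pi_*e_k=0$ for $k\ge1$, such that the linear forms $\xi_k=Q(\cdot,e_k)$ are a basis of $U^*$ and
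$$Q(e_k,\cdot)=\xi_{k-1}\qquad(1\le k\le r-1).$$

*Proof.* Choose $e$ with $\pi_*T^je=0$ for $j<r-1$ and $\pi_*T^{r-1}e=1$. Put $e_k=T^{r-1-k}e$. The matrix $(\pi_*T^je_k)_{j,k}$ is triangular with unit diagonal, so the $e_k$ form a basis. Since $Q$ is invertible, so do the $\xi_k$. Finally, $Q(e_k,X)=Q(X,Te_k)=\xi_{k-1}(X)$. ∎

### 3.2 A Slice

Let $\mathcal G$ be the space of all real triples $(\pi,a,b)$, without sign or sum constraints. Formula (1.2) defines $p$ on $\mathcal G$. It is invariant under the action
$$g\cdot(\pi,a,b)=\big(\pi g^{-1},\ g\,a(g^{-1}\cdot,g^{-1}\cdot),\ gb\big),\qquad g\in GL_H(\mathbb R).$$

Write $\mathbb R^H=U\oplus E$ with $E=\mathbb R^h$. By Assumption 1(2), there are linear coordinates $(x,z)\in U\oplus\mathbb R^{M-r}$ on $\mathbb R^M$ such that $b_*(x,z)=x$. Let $\mathcal S\subset\mathcal G$ be the affine subspace defined by three conditions:

- (i) $b(x,0)=(x,0)$;
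- (ii) $\pi|_E=0$;
- (iii) the $e_0$-component of $a(X,Y)$ vanishes for $X\in\ker\xi_0\subset U$ and $Y\in E$.

For $v=(X,Y)$ and $\hat v=(\hat X,\hat Y)$, an element of $\mathcal S$ has the form
$$\begin{aligned}
\pi v&=\pi_*X+u_1X,\qquad b(x,z)=(x+u_2z,\ Lz),\\
a(v,\hat v)&=\Big(a_*(X,\hat X)+u_3(X,\hat X)+\sum_l\Gamma^l(v,\hat v)e_l,\ \ \Psi(v,\hat v)\Big),\\
\Gamma^l(v,\hat v)&=\sum_i\big(\xi_i(X)D^l_i\hat Y+C^l_iY\xi_i(\hat X)\big)+Y^\top\kappa^l\hat Y,\\
\Psi(v,\hat v)&=\sum_{i,j}B_{ij}\xi_i(X)\xi_j(\hat X)+\sum_i\big(\xi_i(X)A_i'\hat Y+A_iY\xi_i(\hat X)\big)+\nu(Y,\hat Y).
\end{aligned}\tag{3.1}$$

The indices $i,j,l$ run from $0$ to $r-1$. The $B_{ij}$ are columns of length $h$, the $C^l_i,D^l_i$ are rows of length $h$, and $A_i,A_i',\kappa^l$ are $h\times h$ matrices. Condition (iii) says that $D^0_i=0$ for $i\ge1$. We write $u_3(X,\hat X)=\sum u^l_{ij}\xi_i(X)\xi_j(\hat X)e_l$.

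The blocks whose sizes matter are the following.

| Block | Number of coordinates |
|---|---|
| $u=(u_1,u_2,u_3)$ | $d_u=r^3-r^2+rM+r$ |
| $(L,B)$ | $h(M+r^2-r)$ |
| $(C,D)$ | $h(2r^2-r+1)$ |
| $\kappa$ | $rh^2$ |

**Lemma 3.2.** Let $P'\in\Theta$ satisfy $\delta(P')=0$. A neighborhood of $P'$ in $\mathcal G$ has two systems of analytic coordinates:

1. $(\theta,s,\sigma)$, where $\theta$ satisfies (1.1), $s\in\mathbb R^H$ and $\sigma\in\mathbb R$, in which $p(\tau|\cdot)=\sigma\,p(\tau|\theta)$;
2. $(y,y')$, where $y\in\mathcal S$, in which $p(\tau|\cdot)=p(\tau|y)$.

On this neighborhood, $\det(bb^\top)\asymp\det(LL^\top)$. A split corresponds to the origin of $\mathcal S$.

*Proof.* (1) Use $(\theta,s,\sigma)\mapsto\operatorname{diag}(s)\cdot(\sigma\pi,a,b)$ near $(P',\mathbf 1,1)$. The derivative of $a(\mathbf 1,\mathbf 1)+b\mathbf 1$ with respect to $s$ is the invertible matrix $\mathrm{Id}-\mathcal M$. Changing $\sigma$ leaves this quantity fixed and changes $\pi\mathbf 1$. The inverse function theorem applies.

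(2) Sentences of lengths one and two give $\pi bx=\pi_*x$ and $\pi a(bx,b\hat x)=Q(x,\hat x)$ at $P'$, for $x,\hat x\in U$. Hence $b|_U$ is injective. The subspace
$$\{v:\ \pi v=0,\ \ \pi a(bx,v)=0\text{ for all }x\in\ker\xi_0\}$$
is defined by $r$ equations. By Lemma 3.1 it meets $b(U)$ only in zero, so it is a complement of $b(U)$. A change of basis therefore moves $P'$ into $\mathcal S$.

At the resulting point, consider the infinitesimal action of $\phi\in\mathfrak{gl}_H$. The restriction $\phi|_U$ changes the equations (i) arbitrarily. If $\phi|_U=0$ and $\phi|_E=\sum_k\phi_ke_k$, then (ii) changes by $-\phi_0$. If also $\phi_0=0$, then (iii) changes by $-\sum_{k\ge1}\xi_k(X)\phi_k(Y)$, which is arbitrary. Thus the orbit is transverse to $\mathcal S$. The map $(y,y')\mapsto g(y')\cdot y$ is then a local isomorphism for a suitable analytic family $g(y')$.

The determinant comparison follows from the block triangular form of $b$ in (3.1).

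For a split, put $(\iota X)_i=X_{\bar i}$ and $(\varrho v)_j=\sum_{\bar i=j}\omega_iv_i$. Then $\varrho\iota=\mathrm{Id}$, and the split equals $(\pi_*\varrho,\ \iota a_*(\varrho\cdot,\varrho\cdot),\ \iota b_*)$. In the decomposition $\operatorname{im}\iota\oplus\ker\varrho$, all coordinates in (3.1) vanish. ∎

Let $I$ be the ideal in the polynomial ring of $\mathcal S$ generated by $p(w|y)-q(w)$ for $|w|\le N_0$. The number $M$ enters (3.1) only through the number of coordinates $z_p$. Keeping $(\pi_*,a_*)$ fixed therefore defines $\mathcal S$ and $I$ for every $M\ge r$.

## 4 A Lower Bound at All Realizable Parameters

For an ideal $\mathfrak a=(f_1,\dots,f_k)$ and a complex point $y$, let $c_y(\mathfrak a)$ be the supremum of those $s$ for which $(\sum|f_i|^2)^{-s}$ is integrable near $y$. Put $c(\mathfrak a)=\inf_yc_y(\mathfrak a)$, with $c(0)=0$. Let $\operatorname{codim}\mathfrak a$ be the codimension of the complex zero set.

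**Proposition 4.1.** Under Assumption 1(2) and (3), we have $c(I)\ge c_M$ and $\operatorname{codim}I\ge c_M$. The second inequality is strict if $r^2+1<M<2rH-r^2+1$.

### 4.1 Two Lemmas

We use three known properties of $c_y$. It is monotone in the ideal. It is lower semicontinuous in holomorphic families of generators [4, Main Theorem 0.2]. It is additive for sums of ideals in disjoint sets of variables [4, Proposition 2.7]. Local codimension has the same three properties.

**Lemma 4.2.** The following hold for $c$, and also with codim in place of $c$.

1. Give the variables integer weights $\omega$. Let $f_i\in\mathfrak a$ have weight at most $d_i$, and let $\bar f_i$ be its part of weight $d_i$. If $\omega$ is positive, or if all $f_i$ are homogeneous for some positive weights $\omega_0$, then $c(\mathfrak a)\ge c((\bar f_i))$.
2. Let $f_i(y')$ and $g_j(y',y'')$ belong to $\mathfrak a$ and be homogeneous for positive weights $\omega_0$. Then
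$$c(\mathfrak a)\ge c((f_i))+c((g_j(0,y''))).$$

*Proof.* (1) Suppose that $\omega$ is positive. The polynomials $f_{i,t}(y)=t^{d_i}f_i(t^{-\omega}y)$ form a family with $f_{i,0}=\bar f_i$. For $t\ne0$, their germ at $t^\omega y$ is isomorphic to the germ of $(f_i)$ at $y$. Since $t^\omega y\to0$, semicontinuity gives $c_y(\mathfrak a)\ge c_0((\bar f_i))$ at every zero $y$.

In the homogeneous case, add a large multiple of $\omega_0$ to $\omega$. This does not change the $\bar f_i$.

(2) Apply (1) with the weights $-\omega_0$ on $y'$ and $0$ on $y''$, and use additivity. ∎

**Lemma 4.3.** Let $A$, $B$, $C$ be variable matrices of sizes $h\times h$, $h\times m_1$, $m_2\times h$, and let $\kappa^1,\dots,\kappa^{m_3}$ be variable $h\times h$ matrices. Let $\mathfrak a(m_1,m_2,m_3)$ be generated by the entries of
$$CA^jB,\qquad (A^iB)^\top\kappa^lA^jB\qquad(0\le i,j<h).$$
Then
$$c(\mathfrak a)\ge h\min\Big\{m_1,\ \frac{m_1+m_2}2,\ m_2+m_3h\Big\}.\tag{4.1}$$
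The same bound holds for $\operatorname{codim}\mathfrak a$, strictly if $0<m_1-m_2<2m_3h$.

*Proof.* We may assume $h,m_1\ge1$. All variables are complex and range over fixed Frobenius balls. Put $\mathcal K=[B,AB,\dots,A^{h-1}B]$, and let $W=\mathcal K\mathcal K^*$ be the controllability Gramian. It is invertible almost everywhere. We first show that
$$\int(\det W)^{-s}\,dA\,dB<\infty\qquad(0\le s<m_1).\tag{4.2}$$

On Hermitian matrices, the substitution $Z=W^{1/2}Z'W^{1/2}$ has Jacobian $(\det W)^h$. Hence
$$(\det W)^{-s}=\text{const}\cdot\int_{W\le Z\le2W}(\det Z)^{-s-h}\,dZ .$$
By the Cayley–Hamilton theorem, $AWA^*\le\text{const}\cdot W$. Every $Z$ in this integral is therefore bounded and satisfies $BB^*\le Z$ and $AZA^*\le\text{const}\cdot Z$.

Interchange the integrals and diagonalize $Z$, with eigenvalues $t_1\ge\dots\ge t_h$. The two inequalities give $|B_{ij}|^2\le t_i$ and $|A_{ji}|^2=O(t_j/t_i)$. So the possible pairs $(A,B)$ have volume
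$$O\Big((\det Z)^{m_1}\prod_{i<j}t_j/t_i\Big).$$
The Jacobian of the eigenvalue decomposition is $\prod_{i<j}(t_i-t_j)^2$, and $(t_i-t_j)^2t_j/t_i\le t_it_j$. The integral in (4.2) is thus at most a constant times $\int\prod_it_i^{m_1-s-1}dt$ over a bounded set. This is finite.

Now fix $(A,B)$ and require all generators to have modulus at most $\varepsilon$. Each row of $C$ lies in a set of volume $O(\min\{1,\varepsilon^{2h}/\det W\})$. Each $\kappa^l$ lies in a set of volume $O(\min\{1,\varepsilon^{2h}/(\det W)^2\}^h)$. For $0\le s_1\le m_2$ and $0\le s_2\le m_3h$, the product of these volumes is
$$O\big(\varepsilon^{2h(s_1+s_2)}(\det W)^{-s_1-2s_2}\big).$$
By (4.2), $c(\mathfrak a)\ge h(s_1+s_2)$ whenever $s_1+2s_2<m_1$. Taking the supremum gives (4.1).

Finally, consider the zeros with $\operatorname{rank}\mathcal K=j$. The image of $\mathcal K$ depends on $j(h-j)$ parameters. Its invariance under $A$ imposes $j(h-j)$ conditions, and containing the columns of $B$ imposes $m_1(h-j)$ more. The vanishing of $C$ and the $\kappa^l$ on it imposes $m_2j+m_3j^2$. Hence
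$$\operatorname{codim}\mathfrak a\ge\min_{0\le j\le h}\{m_1h-(m_1-m_2)j+m_3j^2\}.$$
This equals the right side of (4.1) if $m_1\le m_2$ or $m_1-m_2\ge2m_3h$. Otherwise it is at least $m_1h-(m_1-m_2)^2/(4m_3)$, which exceeds $h(m_1+m_2)/2$. ∎

### 4.2 Proof of Proposition 4.1

In this proof, the index $k$ always runs over $1,\dots,r-1$.

**Step 1: a change of letters.** Treat the terminals, and hence the coordinates $(x,z)$, as non-commuting letters. Sum $v(\tau)$ times the sentence of $\tau$ over all $\tau$. The resulting series $v=(X,Y)$ is the unique solution without constant term of
$$v=b(x,z)+a(v,v).$$
The corresponding series of the true grammar solves $X_*=x+a_*(X_*,X_*)$. The ideal $I$ is generated by the coefficients of $\pi v-\pi_*X_*$ in lengths at most $N_0$.

Since $X=x+u_2z+\text{(longer words)}$, we may use the series $\xi_i=\xi_i(X)$ and the $z_p$ as new letters. This substitution and its inverse have polynomial coefficients and never shorten a word. The ideal of coefficients in lengths at most $N_0$ is therefore unchanged. In the new letters,
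$$\begin{aligned}Y&=Lz+\sum_{i,j}B_{ij}\xi_i\xi_j+\sum_i(\xi_iA_i'Y+A_iY\xi_i)+\nu(Y,Y),\\ \Gamma^l&=\sum_i(\xi_iD^l_iY+C^l_iY\xi_i)+Y^\top\kappa^lY.\end{aligned}\tag{4.3}$$

Put $\Delta=X-X_*$ and $R=u_2z+u_3(X,X)+\sum_l\Gamma^le_l$. Upper indices denote components in the basis $(e_l)$. Subtracting the equations for $X$ and $X_*$ gives
$$\Delta=R+a_*(X,\Delta)+a_*(\Delta,X)-a_*(\Delta,\Delta).\tag{4.4}$$

Write $\equiv$ for congruence modulo $I$ and words longer than $N_0$. We have $\pi v-\pi_*X_*=u_1X+\Delta^0$, and the linear part of $\Delta$ is $u_2z$. Hence $u_1\equiv0$ and $\Delta^0\equiv0$.

Let $\bar\Delta=\sum_k\bar\Delta^ke_k$ solve components $1,\dots,r-1$ of (4.4), with its $e_0$-component set to zero. This recursion has a unique solution without constant term, so $\Delta\equiv\bar\Delta$. By Lemma 3.1, component $0$ of (4.4) gives
$$G:=R^0+\sum_k\big(\xi_k\bar\Delta^k+\bar\Delta^k\xi_{k-1}\big)-Q(\bar\Delta,\bar\Delta)\equiv0.\tag{4.5}$$

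Since $D^0_k=0$, the coefficients of $z_p$ and $\xi_kz_p$ in $G$ are the entries of $u_2$. The coefficient of $\xi_i\xi_j$ is $u^0_{ij}$. Thus the entries of $u_1$ and $u_2$, and all $u^0_{ij}$, belong to $I$. We keep them as generators and set them to zero in $G$.

**Step 2: four degenerations.** We give weights to letters as well as parameters. If a series has weight at most $d$, its coefficient of a word $w$ has weight at most $d-\operatorname{wt}(w)$. Lemma 4.2(1) then lets us replace the series by its part of weight $d$.

(a) Use the following weights, which are positive on all parameters.

| $\xi_i$ | $z_p$ | $L,B,\nu,C^0,D^0$ | $u$ | $A,A',\kappa^0$ | $C^k,D^k$ | $\kappa^k$ |
|---|---|---|---|---|---|---|
| $-3$ | $-6$ | $1$ | $2$ | $3$ | $4$ | $6$ |

The series $Y$ has weight at most $-5$, and its top part is obtained by putting $\nu=0$. The series $\Gamma^0$ and $R^k$ have weights at most $-7$ and $-4$. By (4.4), $\bar\Delta^k$ has the same top part as $R^k$, so $Q(\bar\Delta,\bar\Delta)$ has weight at most $-8$. We may therefore replace $G$ by
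$$\Gamma^0+\sum_k(\xi_kR^k+R^k\xi_{k-1}),\qquad\text{with }\nu=0 .$$
From now on all generators are homogeneous for these positive weights. Lemma 4.2 thus applies with any further weights.

(b) Give $\xi_i$ weight $i$, and give $z_p$ and $L$ weight $0$. Give $B_{ij}$ weight $-i-j$, $A_i$ and $A'_i$ weight $-i$, $C^l_i$ and $D^l_i$ weight $-l-i$, $\kappa^l$ weight $-l$, and $u^l_{ij}$ weight $-l-i-j$. Then $Y$ has weight $0$ and $R^l$ has weight $-l$. The terms $R^k\xi_{k-1}$ drop out, leaving
$$\Gamma^0+\sum_k\xi_kR^k .$$

(c) Give weight $1$ to the parameters $u^k_{ij},C^k,D^k,\kappa^k$, and weight $0$ to the others. The part of weight $1$ in the coefficient of $\xi_kw$ is the coefficient of $w$ in $R^k$. In particular, $w=\xi_i\xi_j$ gives $u^k_{ij}$. The new ideal therefore contains all of $u$ and, in lengths at most $2h+2$,

- all coefficients of the $\Gamma^k$;
- the coefficients in $\Gamma^0$ of words beginning with $\xi_0$ or with some $z_p$.

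(d) Give weight $-1$ to $\kappa$ and weight $0$ to the other parameters. For words with at most one $z$, we keep the part of weight $0$, which deletes the terms containing $\kappa$. Since $\nu=0$, no word in $Y$ contains two $z$'s. So words with two $z$'s arise only from $Y^\top\kappa^lY$, and their coefficients are unchanged.

We now apply Lemma 4.2(2) repeatedly. The first block is $u$, which contributes $d_u$.

**Step 3: powers of one letter.** Replace the coordinates $A_i'$ and $D^i_i$ by
$$\tilde A_i=A_i+A_i',\qquad \tilde C_i=C^i_i+D^i_i .$$
This preserves homogeneity. For $0\le j<h$, the coefficient of $\xi_i^{j+3}$ in $\Gamma^i$ is $\tilde C_i\tilde A_i^jB_{ii}$.

We obtain $r$ copies of $\mathfrak a(1,1,0)$ in disjoint variables. They contribute $rh$. Setting their variables to zero means that, from now on,
$$A_i'=-A_i,\qquad D^i_i=-C^i_i,\qquad B_{ii}=0 .$$

**Step 4: words beginning with $z$.** Let $L_p$ be the $p$-th column of $L$. The coefficient of $z_p\xi_0^j\xi_i$ in $\Gamma^l$ is
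$$C^l_iA_0^jL_p .$$
We use these for $j<h$ and for the $r^2-r+1$ pairs $(l,i)$ with $i\ne l$ or $i=l=0$.

By (4.3), the coefficient of $\xi_0^sz_p\xi_0^j$ in $Y$ is $(-1)^s\binom{s+j}sA_0^{s+j}L_p$. Hence the coefficient of $z_p\xi_0^iz_{p'}\xi_0^j$ in $\Gamma^l$ is
$$\sum_{s=0}^i(-1)^s\binom{s+j}s\,(A_0^{i-s}L_p)^\top\kappa^lA_0^{s+j}L_{p'} .$$
Induction on $i$, with $i+j\le2h-2$ fixed, shows that every $(A_0^iL_p)^\top\kappa^lA_0^jL_{p'}$ with $i,j<h$ belongs to the ideal.

This block is $\mathfrak a(M-r,\ r^2-r+1,\ r)$. It contributes
$$h\min\Big\{M-r,\ \frac{M+r^2-2r+1}2,\ r^2-r+1+rh\Big\}.\tag{4.6}$$
We set its variables to zero, together with the unused matrices $A_i$ for $i\ge2$.

**Step 5: the remaining words.** This step is needed only for $r\ge2$. Put $\partial f=f\xi_1-\xi_1f$. What remains of (4.3) is
$$Y=\sum_{s\ge0}\sum_{i\ne j}A_1^sB_{ij}\,\partial^s(\xi_i\xi_j),\qquad \Gamma^k=C^k_k(Y\xi_k-\xi_kY)+\sum_{i\ne k}\xi_iD^k_iY .$$

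Let $\mathcal F$ be the span of the words in the $\xi_i$ that are not powers of a single letter. We claim that the linear map
$$(f_0,\dots,f_{r-1})\longmapsto f_k\xi_k-\xi_kf_k+\sum_{i\ne k}\xi_if_i\tag{4.7}$$
is injective on $\mathcal F^r$.

If $f_k\ne0$, choose a word $w$ of $f_k$ with the longest initial run of $\xi_k$. Right multiplication does not lengthen the initial run of a word of $\mathcal F$. So $\xi_kw$ cannot cancel in (4.7). If $f_k=0$, the other $f_i$ are separated by the first letter. This proves the claim.

The same argument shows that $\partial$ maps $\mathcal F$ injectively into itself. For each $s$, the polynomials $\partial^s(\xi_i\xi_j)$ with $i\ne j$ are therefore linearly independent. It follows that the coefficients of $\Gamma^k$ in length $s+3$ span all the polynomials
$$C^k_kA_1^sB_{ij},\qquad D^k_{i'}A_1^sB_{ij}\qquad(i\ne j,\ i'\ne k).$$
For $s<h$ these generate $\mathfrak a(r^2-r,\ r^2-r,\ 0)$, which contributes $(r^2-r)h$.

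The sum of $d_u$, $rh$, (4.6) and $(r^2-r)h$ is $c_M$. The same steps apply to codimension. By Lemma 4.3, the codimension bound in Step 4 is strict when $0<M-r^2-1<2rh$. ∎

### 4.3 Real Volumes

Take a log resolution of $I$ defined over $\mathbb R$. For each divisor $F$, let $\alpha_F$ be the order of $I$ and $\beta_F$ the order of the Jacobian. Then $c(I)=\min_F(\beta_F+1)/\alpha_F$.

The real points of this resolution resolve the real ideal; compare [12]. Integrating monomials in its charts and using Proposition 4.1, we obtain, on every bounded subset of $\mathcal S$,
$$\operatorname{vol}\{\delta\le\varepsilon\}=O\big(\varepsilon^{c_M}(\log1/\varepsilon)^k\big)\tag{4.8}$$
for some $k$. We can take $k=0$ if at most one divisor satisfies $(\beta_F+1)/\alpha_F=c_M$.

Comparing different numbers of terminals gives more information. Put $J(L)=\det(LL^*)^{1/2}$.

**Lemma 4.4.** Let $M>H>r$ and $\gamma>0$. On bounded subsets of $\mathcal S$,
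$$\operatorname{vol}\{\delta\le\varepsilon,\ J(L)\le\eta\}=O\big(\eta\,\varepsilon^{c_{M-1}+r-\gamma}\big),\tag{4.9}$$
$$\operatorname{vol}\{\delta\le\varepsilon,\ J(L)\ge\eta\}=O\big(\eta^{-1}\varepsilon^{c_{M+1}-r-\gamma}\big).\tag{4.10}$$
On the complexification of $\mathcal S$, (4.9) holds with the right side squared.

*Proof.* The matrix $L$ has more columns than rows. Taking the largest coordinate of a null vector, we find a column $L_p$ that is a combination of the others with coefficients of modulus at most one. Fix $p$, and let $L'$ consist of the other columns.

Given $L'$, the column $L_p$ lies in a set of volume $O(J(L'))$, and $J(L')\le J(L)\le\eta$. The $r$ entries of the $p$-th column of $u_2$ belong to $I$, so they are $O(\varepsilon)$. The remaining coordinates satisfy $\delta=O(\varepsilon)$ for the slice with $z_p$ removed. Proposition 4.1 for $M-1$ terminals gives (4.9), over either field.

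For (4.10), append the column $Lt$ to $L$ and the column $u_2t$ to $u_2$, where $\|t\|\le1$. This is the substitution $z\mapsto z+tz_{\rm new}$, so it preserves $\delta=O(\varepsilon)$. The new column of $u_2$ may then be replaced by any vector of norm at most $\varepsilon$. Each point of the set in (4.10) thus has extensions of volume at least $\text{const}\cdot\eta\varepsilon^r$. Apply (4.8) with $M+1$ terminals. ∎

**Lemma 4.5.** If $M>2rH-r^2+1$, then (4.8) holds with $k=0$.

*Proof.* Let $\Omega$ be the complex open set where $L$ has rank $h$. We claim that
$$I=(u,C,D,\kappa)\quad\text{on }\Omega.\tag{4.11}$$
The inclusion $\subset$ follows from (4.4).

For the converse, use (4.5), recalling that $u_1$, $u_2$ and the $u^0_{ij}$ lie in $I$. The words of length two in $G$ give $D^0_0L$, $C^0_iL$ and $L^\top\kappa^0L$. Since $L$ locally has a right inverse, the entries of $C^0,D^0,\kappa^0$ lie in $I$.

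The part of length three is then $\sum_{k\ge1}(\xi_kR^k_{(2)}+R^k_{(2)}\xi_{k-1})$, where $R^k_{(2)}$ is the part of $R^k$ of length two. This linear map of the $R^k_{(2)}$ is injective. Indeed, give $\xi_i$ weight $i$ and $z_p$ weight $0$, and choose a word $w$ of some $R^k_{(2)}$ with $k+\operatorname{wt}(w)$ maximal. Then $\xi_kw$ cannot cancel. So all coefficients of the $R^k_{(2)}$ lie in $I$. Using the right inverse of $L$ again proves (4.11).

The linear subspace in (4.11) has codimension $c_M$. Let $F$ be a divisor with $\beta_F+1=c_M\alpha_F$.

Suppose that $F$ maps into the complement of $\Omega$, so that $h\ge1$. Take a tube of radius $t$ around a small general piece of $F$. Its image has volume $\asymp t^{2c_M\alpha_F}$, and on it $\delta=O(t^{\alpha_F})$ and $J(L)=O(t)$. In the present range, $M>H$ and $c_{M-1}+r=c_M$. The complex form of (4.9) bounds this volume by $O(t^{2+2(c_M-\gamma)\alpha_F})$. For small $\gamma$ this is a contradiction.

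Hence the image of $F$ meets $\Omega$. Blow up the linear subspace (4.11), with smooth exceptional divisor $F_0$. The equality $\beta_F+1=c_M\alpha_F$ says that $F$ has log discrepancy zero with respect to $F_0$. For a smooth divisor in a smooth variety, this forces $F=F_0$. So there is at most one such divisor. ∎

## 5 Proofs of the Main Theorems

### 5.1 Proof of Main Theorem 1

**Upper bound on $V(t)$.** Cover the compact set $\{\delta=0\}\cap\operatorname{supp}\varphi$ by finitely many neighborhoods from Lemma 3.2. On the rest of the support, $\delta$ is bounded below.

If $\delta(\theta)\le\varepsilon$ and $|\sigma-1|\le\varepsilon$, then $\delta\le2\varepsilon$ at $(\theta,s,\sigma)$. Compare volumes in the two coordinate systems. Since $\sigma$ accounts for one factor $\varepsilon$, (4.8) gives
$$\int_{\delta\le\varepsilon}\varphi\,d\theta=O\big(\varepsilon^{2\lambda}(\log1/\varepsilon)^k\big).\tag{5.1}$$
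Pinsker's inequality gives $K\ge2\delta^2$ for every permitted type of data. This proves the upper bound. Lemma 4.5 gives the assertion about $k=0$.

**Lower bound on $V(t)$.** Merging outcomes does not increase $K$. It is therefore enough to treat bracketed sentences without a cutoff.

On $\mathcal S$, put
$$\mathfrak j=(u)+(L,B)(C,D)+(L,B)^2(\kappa).$$
Apply (3.1) inductively to $v(\tau)=(X,Y)$. The entries of $Y$ lie in $(L,B)$, and $X$ equals its true value modulo $\mathfrak j$. Hence
$$p(\tau|y)-q(\tau)\in\mathfrak j\qquad\text{for every }\tau.\tag{5.2}$$

The polynomial $p(\tau|\cdot)$ on $\mathcal G$ has nonnegative coefficients and is homogeneous of degree $2|\tau|$. All coordinates of the split $P$ are positive. Given $\eta>0$, we can therefore choose a complex neighborhood of $P$ on which
$$|p(\tau|\cdot)|\le(1+\eta)^{2|\tau|}q(\tau),$$
and at whose real points $p(\tau|\cdot)\ge(1-\eta)^{2|\tau|}q(\tau)$. By subcriticality, we can fix $\eta$ so that
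$$\sum_\tau q(\tau)\Big(\frac{(1+\eta)^2}{1-\eta}\Big)^{2|\tau|}<\infty.\tag{5.3}$$

Fix $\zeta\in\{0,\frac12,1\}$. Take a small cube around $P$ in the coordinates $(y,y')$, and shrink its blocks by the factors
$$u:\ \varepsilon,\qquad(L,B):\ \varepsilon^\zeta,\qquad(C,D):\ \varepsilon^{1-\zeta},\qquad\kappa:\ \varepsilon^{\max\{1-2\zeta,0\}}.$$
The resulting box has volume $\asymp\varepsilon^{\Phi(\zeta)}$, where
$$\Phi(\zeta)=d_u+h\big[(M+r^2-r)\zeta+(2r^2-r+1)(1-\zeta)+rh\max\{1-2\zeta,0\}\big].$$
The least of the three values is $c_M$. Choose $\zeta$ that attains it.

By (5.2), $p(\tau|\cdot)-q(\tau)$ is a polynomial in $\sqrt\varepsilon$ that vanishes to order at least two at zero. The Schwarz lemma on the unit disc gives, throughout the box,
$$|p(\tau|\cdot)-q(\tau)|\le2\varepsilon(1+\eta)^{2|\tau|}q(\tau).\tag{5.4}$$

Now use the coordinates $(\theta,s,\sigma)$. Near $P$, the point $\theta$ is a subcritical grammar, so $\sigma=\sum_\tau p(\tau|\cdot)$. By (5.3) and (5.4), $\sigma=1+O(\varepsilon)$ on the box. Its projection to $\Theta$ therefore has volume at least $\text{const}\cdot\varepsilon^{c_M-1}=\text{const}\cdot\varepsilon^{2\lambda}$.

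On this projection, (5.4) holds for $p(\tau|\theta)$ with a larger constant. Hence
$$K(\theta)\le\sum_\tau\frac{(p(\tau|\theta)-q(\tau))^2}{p(\tau|\theta)}=O(\varepsilon^2)$$
by (5.3). Since $\varphi$ is bounded below near $P$, we obtain $V(t)\ge c_1t^\lambda$. ∎

### 5.2 Proof of Main Theorem 2

In the coordinates of Lemma 3.2(1), $\delta$ vanishes when $\theta\in\Theta_*$ and $\sigma=1$. A real algebraic set has dimension at most that of its complexification. Hence
$$\operatorname{codim}\Theta_*\ge\operatorname{codim}I-1\ge2\lambda .$$
By Proposition 4.1, the last inequality is strict when (1) fails. This proves (2)⇒(1) and (3)⇒(2).

Assume (1). The subspaces $\{u=0,\,L=B=0\}$ and $\{u=0,\,C=D=\kappa=0\}$ of $\mathcal S$ have codimensions $\Phi(1)$ and $\Phi(0)$. One of these numbers is $2\lambda+1$. By (5.2), $p=q$ on both subspaces, and so $\sigma=1$ there. Consequently, $\Theta_*$ has codimension at most $2\lambda$ in every neighborhood of $P$.

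In a small such neighborhood, choose an open piece of the semialgebraic set $\Theta_*$ that is an analytic manifold of top dimension and on which the Fisher rank $\rho$ is constant. Its codimension $d_1$ satisfies $\rho\le d_1\le2\lambda$.

Split the normal directions into the kernel of the Fisher matrix and a complement. A displacement of size $t^{1/4}$ in the kernel and $t^{1/2}$ in the complement changes the finitely many outcome probabilities by $O(t^{1/2})$. It therefore gives $K=O(t)$. By Main Theorem 1,
$$2\lambda\le\rho+\frac{d_1-\rho}2\le d_1\le2\lambda .$$
Thus $\rho=d_1=2\lambda$, which is (3). ∎

### 5.3 Proof of Main Theorem 3

For a non-random set $\mathcal A\subset\Theta$, which may depend on $n$, put
$$Z_n(\mathcal A)=\int_{\mathcal A}\prod_i\frac{p(w_i|\theta)}{q(w_i)}\,\varphi(\theta)\,d\theta .$$
Then $F_n-nS_n=-\log Z_n(\Theta)$.

Let $\bar Z=Z_n(\{K\le1/n\})/V(1/n)$. Jensen's inequality gives $\mathbb E[-\log\bar Z]\le1$. Since also $\mathbb E\bar Z\le1$, the positive part of $-\log\bar Z$ has expectation at most two. Therefore
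$$Z_n(\Theta)^{-1}=O_p(n^\lambda).\tag{5.5}$$

Let $\mathcal E$ be the event that every sentence $w$ of length at most $N_0$ has empirical frequency within $s/\sqrt n$ of $q(w)$. By Chebyshev's inequality, it has probability at least $1-s^{-2}$ under $q$. By Hoeffding's inequality, its probability under $\theta$ is at most
$$\exp\big(-2\max\{\sqrt n\,\delta(\theta)-s,0\}^2\big)\le e^{2s^2}e^{-n\delta(\theta)^2}.$$
Applying Markov's inequality to $Z_n(\mathcal A)\mathbf 1_{\mathcal E}$ gives
$$Z_n(\mathcal A)=O_p\Big(\int_{\mathcal A}e^{-n\delta^2}\varphi\,d\theta\Big).\tag{5.6}$$
For $\mathcal A=\Theta$, (5.1) bounds the integral by $O(n^{-\lambda}(\log n)^k)$. Together with (5.5), this proves (1).

For (2), note that $c_M$ is piecewise affine in $M$, with breaks at the two excluded integers. Thus $c_{M\pm1}=c_M\pm(r+\zeta h)$.

Let $\mathcal A$ be the set where the stated bounds on $\det(bb^\top)$ fail, and put $\varepsilon=n^{-1/2}\log n$. By Lemma 3.2, $\det(bb^\top)\asymp J(L)^2$. Transferring Lemma 4.4 to $\Theta$ as in (5.1) gives
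$$\int_{\mathcal A\cap\{\delta\le\varepsilon\}}\varphi\,d\theta\le n^{-\lambda-\gamma/2+o(1)} .$$
The set $\{\delta>\varepsilon\}$ contributes at most $e^{-(\log n)^2}$ to the integral in (5.6). By (5.5), $Z_n(\mathcal A)/Z_n(\Theta)\to0$ in probability. ∎

## 6 Example

**Example 6.1.** Let $r=2$ and $H=4$, under Assumptions 1 and 2. The critical numbers of terminals are $5$ and $13$. The last column refers to a finite cutoff.

| $M$ | Number of parameters | $2\lambda$ | Is (1.3) exact? |
|---|---|---|---|
| 3 | 75 | 21 | yes |
| 8 | 95 | 38 | no |
| 20 | 143 | 67 | yes |

For fixed $r$ and $M$, the learning coefficient is eventually an affine function of $H$, although the number of parameters is cubic in $H$.

**Example 6.2 (choosing the number of nonterminals).** Compare finitely many values of $H$, including $r$, under Assumption 1 and with Assumption 2 for each $H\ge r$.

If $H<r$, the matrix of probabilities of sentences of length two has rank at most $H$. The true matrix $b_*^\top Qb_*$ has rank $r$. These probabilities therefore stay a positive distance from the true ones, and the argument for (5.6) shows that $F_n-nS_n$ grows at least linearly in $n$.

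For $H\ge r$, the value (2.1) is strictly increasing in $H$. By Main Theorem 3, minimizing the free energy selects $H=r$ with probability tending to one.

## 7 Conclusion

Under Assumptions 1 and 2, we have determined the learning coefficient of probabilistic context-free grammars for all $H\ge r$ and $M\ge r$. Hiding the bracketing can create new realizable parameters, but it does not lower the learning coefficient. With a finite cutoff and $H>r$, the codimension bound from non-singular points is exact precisely in the two outer ranges of $M$.

Three questions remain open here: the multiplicity for $H>r$ and $M\le2rH-r^2+1$; true grammars that violate Assumption 1, including those with $M<r$; and priors that are unbounded or reach the critical grammars.
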